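# THE COST OF NOT KNOWING THE PARTITION IN NESTED PARTITIONS SEARCH OVER PRODUCT SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nested partitions search is efficient when a fraction $q$ of each region containing the optimum is better than everything outside that region. We determine the cost of optimization when such a partition exists but is unknown. Solutions have $n$ variables with $M$ values each. They are observed through noisy ordinal comparisons that can resolve the margin by which "better" is defined.

If the unknown partition fixes one variable at a time, then for fixed $M$ and $q$ the minimax effort is of exact order $n^{k+1}+n\log n$, where $k=\lfloor\log_M(1/q)\rfloor$. A known partition needs only $O(n\log n)$. If the partition may cut the range of a variable anywhere, and $M$ is large enough in terms of $q$, the exponent of $n$ is $e\ln(1/q)-\frac12\ln\ln(1/q)+O(1)$ as $q\to0$. If we assume only that the good region tends to win sampled comparisons, the cost can be exponential in $n$.

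## 1 INTRODUCTION

The *nested partitions* (NP) method (Shi and Ólafsson, 2000) optimizes a simulated system by dividing the feasible region, sampling the parts, and concentrating on the part that looks best. Ólafsson and Shi (1999) analyzed it from the standpoint of *ordinal optimization* (Ho, Sreenivas, and Vakili, 1992; Dai, 1996). They measured a partition by its *overlap* and showed that small overlap permits small samples. The overlap depends on the unknown performance function, however, so a user cannot tell in advance which of the exponentially many partitions has it.

Later work has not settled what this ignorance costs. Finite-time guarantees for hierarchical search usually take the partition as an input (Grill, Valko, and Munos, 2015; Bartlett, Gabillon, and Valko, 2019). Data-driven partitions have been developed and tested by Ólafsson and Yang (2005) and by Lu, Zhou, and Osorio (2021). Sunkara and Tripathy (2026) prove that adapting the partition helps for functions with low-dimensional ridge structure. Hashimoto, Yadlowsky, and Duchi (2018) give upper bounds when level sets can be learned by a classifier. The closest tight result we know concerns the LeadingOnes functions with a hidden order of the variables, which form one particular family with zero overlap. Afshani et al. (2019) show that the number of exact evaluations they require is of order $n\log\log n$, or $n\log n$ for deterministic algorithms.

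Here we treat all functions on a product space that admit *some* partition with a given overlap. For partitions that fix one variable at a time, Theorem 1 gives the exact order of the effort at every fixed overlap. For binary variables it reads as follows.

| Overlap $r=1-q$ | Order of the minimax effort |
|---|---|
| $0\le r<1/2$ | $n\log n$ |
| $1/2\le r<3/4$ | $n^2$ |
| $3/4\le r<7/8$ | $n^3$ |
| $1-2^{-k}\le r<1-2^{-k-1}$, $k\ge1$ | $n^{k+1}$ |

Thus the mere existence of a good partition makes the problem polynomial, and the overlap determines the degree. The upper bounds tolerate noise, and the lower bounds hold without it. Theorem 2 locates the exponent for arbitrary axis-parallel cuts within an absolute constant when $M$ is large. Theorem 3 shows that the overlap cannot be replaced by the probability of winning a comparison.

Section 2 sets up the model and the algorithm. Section 3 contains the theorems and proofs, and Section 4 discusses what remains open.

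## 2 OPTIMIZATION METHODOLOGY

Let $n,M\ge2$ and $\Theta=\{1,\dots,M\}^n$. We seek the minimizer $\theta_{opt}$, assumed unique, of a performance function $J:\Theta\to\mathbf R$. Throughout, $\Delta\ge0$ is a given margin.

### 2.1 Partitions and Their Overlap

A *box* is a product of $n$ nonempty integer intervals.

**Definition 1** *A* partitioning strategy *starts from $\Theta$ and divides every non-singleton box it produces by cutting the range of one variable into two or more intervals. The variable and the cut may depend on the box. It is a* fixing strategy *if every cut divides a range into its $M$ single values. The* good regions *are those that contain the optimum,*
$$\Theta=\sigma_0\supset\sigma_1\supset\dots\supset\sigma_D=\{\theta_{opt}\}.$$

We always have $D\le n(M-1)$ and $|\sigma_h|\ge|\sigma_{h-1}|/M$. For a fixing strategy, $D=n$.

**Definition 2** *For $1\le h\le D$, let $b_h=\min_{\phi\notin\sigma_h}J(\phi)$ and*
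$$\Psi_h=\{\theta\in\Theta:J(\theta)<b_h-\Delta\}\subseteq\sigma_h .$$
*The strategy has* quality $q\in(0,1]$ *for $J$ if $|\Psi_h|\ge q|\sigma_h|$ for all such $h$.*

Suppose that $\Delta$ is zero, or is smaller than every nonzero difference between values of $J$. Then $\Psi_h$ is exactly the non-overlap set of Ólafsson and Shi (1999), and quality $q$ means that their percentage overlap never exceeds $1-q$.

### 2.2 Ordinal Comparisons

**Definition 3** *A* comparison of precision $s\in\{1,2,\dots\}$ *takes two solutions, costs $s^2$ units of effort, and names one of them as better. If their performances differ by more than $\Delta/s$, it is correct with conditional probability at least $2/3$ given the past. Otherwise its answer is arbitrary.*

For $\Delta=0$ this is a noisy comparison model of the kind studied by Feige et al. (1994). For $\Delta>0$ it is supplied by simulation. Suppose the sample performance $L_t(\theta)$ from a run of length $t$ satisfies
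$$P\big[|L_t(\theta)-J(\theta)|>c_0/\sqrt t\,\big]\le 1/6\qquad(\theta\in\Theta,\ t\ge t_0).$$
Such constants exist for regenerative simulation when cycle lengths and absolute cycle costs have finite second moments, by the regenerative central limit theorem (Asmussen and Glynn, 2007). Given the constants, two fresh runs of length $s^2\max(t_0,4c_0^2/\Delta^2)$ yield a comparison of precision $s$. One unit of effort is then a length of simulation time that depends only on $c_0$, $t_0$ and $\Delta$.

**Definition 4** *Let $T_{box}(n,q)$ be the least budget of effort with which a randomized algorithm outputs $\theta_{opt}$ with probability at least $2/3$, for every $J$ that admits a strategy of quality $q$ and all comparisons obeying Definition 3. The algorithm is not told the strategy. Define $T_{fix}(n,q)$ in the same way using fixing strategies only.*

Clearly $T_{fix}\le T_{box}$.

### 2.3 A Search That Revises Its Partition

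We now describe the algorithm for fixing strategies. A *literal* is a condition $\theta_i=v$. A set $C$ of literals is *consistent* if its members concern distinct variables, and $[C]$ denotes the region where they all hold.

The difficulty is that a literal may hold on nearly all of the best solutions seen so far and yet fail at the optimum. We therefore carry a few more literals than the current depth, and we backtrack by releasing any of them, however old. Related forms of backtracking are used in constraint satisfaction (Ginsberg, 1993; Harvey and Ginsberg, 1995).

Let $k=\lfloor\log_M(1/q)\rfloor$, so that $M^{-k-1}<q\le M^{-k}$. Fix constants
$$\frac qM=a_0>a_1>a_2>a_3>M^{-k-2},\qquad \varepsilon=\frac1{6(2k+1)(4k+1)} .$$
The algorithm uses two procedures that are specified in Section 3.1. SELECT chooses a promising region from a collection. EXTRACT finds the literals shared by the best solutions sampled from a region.

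The state in iteration $h=0,\dots,n-1$ is an ordered, consistent list $F_h$ of between $h$ and $h+k$ literals. The list $F_0$ is empty.

**Definition 5** *A* candidate *in iteration $h$ is a set $F_h\setminus K$, where $K\subseteq F_h$ and $|K|=|F_h|-h$. We identify it with its region. Its* reach *is the largest position in $F_h$ of a literal of $K$, or zero if $K$ is empty.*

Iteration $h$ has five steps.

1. Apply SELECT$(a_0,a_1,1/2)$ to all candidates. Call the result $F_h\setminus K_h$.
2. For $\ell=1,2,4,\dots,2^{\lceil\log_2n\rceil}$, apply SELECT$(a_1,a_2,\varepsilon\ell/n)$ to the candidates of reach at most $\ell$, if there are any.
3. Apply SELECT$(a_2,a_3,1/(12n))$ to the results of Step 2. Call the result $C$.
4. Let $F_{h+1}=\text{EXTRACT}(C)$. Stop with failure unless $h+1\le|F_{h+1}|\le h+1+k$.
5. Order $F_{h+1}$ as follows. Its literals that are absent from $F_h$ or belong to $K_h$ come first and form the *front block*. The rest keep their previous order.

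If $k=0$ there is only one candidate, so we skip Steps 1–3 and take $C=F_h$ and $K_h=\emptyset$. The output is the solution specified by $F_n$.

Step 1 affects only the order of the list, through a move-to-front rule (compare Sleator and Tarjan, 1985). This rule lets Step 2 examine the many candidates of large reach at low confidence, which saves a factor of $\log n$.

## 3 CONVERGENCE ANALYSIS

Our main result is the following.

**Theorem 1** *Fix $M\ge2$ and $q\in(0,1]$, and let $k=\lfloor\log_M(1/q)\rfloor$. There are positive constants $c_1,c_2$, depending only on $M$ and $q$, such that for all large $n$,*
$$c_1\,(n^{k+1}+n\log n)\le T_{fix}(n,q)\le c_2\,(n^{k+1}+n\log n).\tag{1}$$
*The algorithm of Section 2.3 attains the upper bound, and the lower bound holds even for error-free comparisons. Moreover, for every $n>k$, an algorithm that observes exact values of $J$ needs at least $\frac23\binom n{k+1}-1$ evaluations to succeed with probability $2/3$ on this class.*

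The proof occupies Sections 3.1–3.3. We use the inequality of Hoeffding (1963) in the following form. If each of $m$ events has conditional probability at least $p$ given the past, then the probability that at most $(p-x)m$ of them occur is at most $e^{-2x^2m}$. The corresponding bound holds for the upper tail.

### 3.1 Ordinal Procedures

We first need to sort with comparisons that are unreliable on close pairs, a problem studied in detail by Ajtai et al. (2016).

**Lemma 1** *With effort $O(s^2N\log^3(2N)\log(2N/\delta))$, any $N$ solutions can be ordered so that, with probability at least $1-\delta$, $\theta$ precedes $\phi$ whenever $J(\theta)+\Delta/s<J(\phi)$.*

We call this sorting with precision $s$ and error $\delta$.

*Proof:* Use merge sort with $\nu=\lceil\log_2N\rceil$ levels. Decide each comparison by a majority of $O(\log(2N/\delta))$ comparisons of precision $s\nu$. With probability at least $1-\delta$, every decision on a pair whose performances differ by more than $\gamma=\Delta/(s\nu)$ is correct.

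On this event we claim that, after $i$ levels, $J(\theta)\le J(\phi)+i\gamma$ whenever $\theta$ precedes $\phi$ in a list. For two elements of the same input list this follows by induction. Otherwise $\theta$ won against an element $\phi'$ that equals or precedes $\phi$ in its input list. Then $J(\theta)\le J(\phi')+\gamma\le J(\phi)+i\gamma$. Taking $i=\nu$ completes the proof. ∎

For a region $\eta$, let $G(\eta,u)$ be the fraction of its solutions with $J<u$. The next procedure combines the knockout tournament of Feige et al. (1994) with the summable tolerances of Even-Dar, Mannor, and Mansour (2006).

**Lemma 2** *Fix $0<a'<a\le1$. For $\delta\le1/2$ there is a procedure* SELECT$(a,a',\delta)$ *that returns one of $N$ given boxes with effort $O(N\log(1/\delta))$ and has the following property. For any $u$, if some input satisfies $G(\cdot,u)\ge a$, then with probability at least $1-\delta$ the output satisfies $G(\cdot,u+\Delta/4)\ge a'$.*

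*Proof:* Run a knockout tournament, with a bye in each round that has an odd number of players. For round $r\ge1$ put
$$x_r=\frac{a-a'}{2r^2},\qquad s_r=8r^2,\qquad \alpha_r=\alpha_{r-1}-x_r,\qquad u_r=u_{r-1}+\frac{\Delta}{s_r},$$
where $\alpha_0=a$ and $u_0=u$. Then $\alpha_r\ge a'$ and $u_r\le u+\Delta/4$ for all $r$. The numbers $u_r$ are used only in the analysis. Call a box *$r$-good* if $G(\cdot,u_r)\ge\alpha_r$. An $(r-1)$-good box is $r$-good.

A *trial* between $\eta$ and $\eta'$ in round $r$ draws $m=\lceil8/x_r^2\rceil$ uniform points from each box. It sorts all $2m$ points with precision $s_r$ and error $1/10$. The winner is the box that first accumulates $w=\lceil(\alpha_{r-1}-x_r/2)m\rceil$ points in the sorted list.

Suppose that $\eta$ is $(r-1)$-good and $\eta'$ is not $r$-good. Except with probability $2e^{-4}$, at least $w$ points from $\eta$ have $J<u_{r-1}$ and fewer than $w$ points from $\eta'$ have $J<u_r$. One of the first $w$ points from $\eta'$ then has $J\ge u_r$, and a successful sort places it after $w$ points from $\eta$. Hence $\eta$ wins the trial with probability at least $3/4$.

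Decide each match by a majority of $O(r+\log(1/\delta))$ trials, so that in this situation $\eta$ loses with probability at most $\delta2^{-r}$. If an $(r-1)$-good box enters round $r$, an $r$-good box therefore leaves it, except with probability $\delta2^{-r}$. Summing over $r$ gives the guarantee.

Round $r$ has at most $N2^{1-r}$ matches. Each costs at most a fixed polynomial in $r$ times $\log(1/\delta)$, which gives the effort bound. ∎

**Lemma 3** *There is a procedure* EXTRACT *that takes a consistent set $C$ and, with effort $O(\log n)$, returns a consistent set $F\supseteq C$ with the following property. Suppose that $G([C],u)\ge a_3$ and that every solution with $J<u+\Delta/4$ satisfies a set $Z$ of literals. Then with probability at least $1-1/(12n)$,*
$$Z\subseteq F\quad\text{and}\quad |F|\le|C|+k+1 .$$

*Proof:* Let $a=(a_3+M^{-k-2})/2$ and $\beta=1/(4k+8)$. Choose a constant $m$ with $e^{-2(a_3-a)^2m}\le\beta/2$.

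A *batch* draws $m$ uniform points from $[C]$ and sorts them with precision $4$ and error $\beta/2$. It votes for each literal that holds on all of its first $\lceil am\rceil$ points. Run $R$ batches, and let $F$ consist of the literals with at least $(1-2\beta)R$ votes. This set contains $C$. It is consistent because $1-2\beta>1/2$.

With probability at least $1-\beta$, a batch contains at least $\lceil am\rceil$ points with $J<u$ and is sorted successfully. Its first $\lceil am\rceil$ points then have $J<u+\Delta/4$, so it votes for all of $Z$. Thus $P[Z\not\subseteq F]\le e^{-2\beta^2R}$.

Now let $S$ be any set of $k+2$ literals outside $C$. A uniform point of $[C]$ satisfies $S$ with probability at most $M^{-k-2}$. A batch votes for all of $S$ only if at least $am$ of its points satisfy $S$, and this has probability at most $\beta/2$. If $S\subseteq F$, then at least $R-2\beta(k+2)R=R/2$ batches voted for all of $S$. This has probability at most $e^{-R/8}$.

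The total failure probability is at most $e^{-2\beta^2R}+(nM)^{k+2}e^{-R/8}$, so $R=O(\log n)$ suffices. ∎

### 3.2 The Upper Bound

*Proof of the upper bound in Theorem 1:*

**Effort.** At most $\ell^k$ candidates have reach at most $\ell$. For $k\ge1$, Lemmas 2 and 3 bound the effort of one iteration by a constant times
$$n^k+\sum_{\ell=1,2,4,\dots;\ \ell<2n}\ell^k\log\frac n{\varepsilon\ell}+\log^2n+\log n=O(n^k).$$
For $k=0$ an iteration costs $O(\log n)$. There are $n$ iterations, so the effort satisfies (1).

**One iteration.** Fix a fixing strategy of quality $q$. Let $Z_h$ be the set of $h$ literals with $[Z_h]=\sigma_h$. Let $E_h$ be the event that the algorithm has produced $F_0,\dots,F_h$ without stopping and that $Z_t\subseteq F_t$ for all $t\le h$. The event $E_0$ is certain, and on $E_n$ the output is $\theta_{opt}$.

For $i=0,1,2,3$, say that a candidate in iteration $h$ has *grade $i$* if
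$$G(\,\cdot\,,\ b_{h+1}-\Delta+i\Delta/4)\ge a_i .$$
Each grade implies the later ones. On $E_h$ the set $Z_h$ is a candidate. It has grade 0 because $|\Psi_{h+1}|\ge(q/M)|\sigma_h|$.

Every solution with $J<b_{h+1}$ satisfies $Z_{h+1}$. If $C$ has grade 3, Lemma 3 with $u=b_{h+1}-\Delta/4$ therefore gives $E_{h+1}$, except with probability $1/(12n)$. For $k=0$ we have $C=Z_h$ on $E_h$, and the proof is complete. Assume from now on that $k\ge1$.

On $E_h$, let $\rho_h$ be the smallest reach of a candidate of grade 1. It is determined before iteration $h$ begins. Step 2 uses some $\ell$ with $\rho_h\le\ell\le2\rho_h+1$. For this $\ell$ it returns a candidate of grade 2, except with probability $\varepsilon\ell/n$. Step 3 then returns a candidate of grade 3, except with probability $1/(12n)$. Summing over the iterations,
$$P[E_n^c]\le\frac16+\frac\varepsilon n\,\mathbf E\sum_{h=0}^{n-1}(2\rho_h+1)\mathbf 1_{E_h}.\tag{2}$$
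A single $\rho_h$ can be of order $n$. We show that the expected sum is nevertheless $O(n)$.

**A large reach exposes an old literal.** Call a literal *spurious at time $h$* if it lies in $F_h\setminus Z_h$. On $E_h$ there are at most $k$ such literals. Call iteration $h$ *charged* if $E_h$ holds, $\rho_h>k$, and Step 1 returns a candidate of grade 1. We claim that in a charged iteration, $K_h$ contains a spurious literal whose position in $F_h$ is at least $\rho_h$.

Suppose not. Then $K_h\setminus Z_h$ lies within the first $\rho_h-1$ positions. Since $\rho_h-1\ge k\ge|K_h|$, it can be extended within those positions to a set $K'$ of size $|K_h|$.

Consider any $\theta\in[F_h\setminus K_h]$ with $J(\theta)<b_{h+1}-3\Delta/4$. It belongs to $\sigma_{h+1}$, so it also satisfies $Z_h$. It therefore satisfies every literal of $F_h$ outside $K_h\setminus Z_h$, and hence lies in $[F_h\setminus K']$. The two candidates have regions of equal size. So $F_h\setminus K'$ has grade 1 and reach less than $\rho_h$, a contradiction. This proves the claim.

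**Amortization.** For each charged iteration $h$, choose a literal $x_h$ as in the claim. Let $g\le h$ be the latest time at which $x_h$ was in the front block of $F_g$. Then $x_h$ belongs to each of $F_g,\dots,F_h$. It is spurious at all these times, because $Z_t\subseteq Z_h$ for $t\le h$.

A front block contains at most $k+1$ new literals, since $C\subseteq F_t\cap F_{t+1}$ and $|C|=t$ in iteration $t$. It contains at most $k$ other literals. The position of $x_h$ is thus at most $2k+1$ in $F_g$, and it grows by at most $2k+1$ per iteration. Hence
$$\rho_h\le(2k+1)(h-g+1).$$

Assign the pairs $(x_h,t)$ with $g\le t\le h$ to iteration $h$. Because $x_h\in K_h$, it is either absent from $F_{h+1}$ or in its front block. No pair is therefore assigned twice. There are at most $kn$ pairs $(x,t)$ such that $t<n$, $E_t$ holds, and $x$ is spurious at time $t$. Consequently, on every sample path,
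$$\sum_{h\text{ charged}}\rho_h\le k(2k+1)n .$$

Given any past on which $E_h$ holds and $\rho_h>k$, Lemma 2 shows that iteration $h$ is charged with probability at least $1/2$. It follows that
$$\mathbf E\sum_{h=0}^{n-1}\rho_h\mathbf 1_{E_h}\le kn+2k(2k+1)n=(4k^2+3k)n .$$
Substituting in (2) gives $P[E_n^c]\le\frac16+\varepsilon(8k^2+6k+1)=\frac13$. ∎

Knowledge of $q$ is not essential. Enumerate the rationals in $(0,1]$ as $q_1,q_2,\dots$. Given a budget $T$, run the algorithm twice for each $q_i$ with $i\le\log_2T$, cutting each run off at effort $2^{-i-2}T$. Sort the outputs with precision 1 and error $1/6$, which costs less than $T/2$ for large $T$, and return the first. Some $q_i$ lies in $(M^{-k-1},q]$. Once $T$ is a large enough multiple of $n^{k+1}+n\log n$, depending only on $M$ and $q$, the failure probability is at most $1/9+1/6<1/3$.

For comparison, suppose the strategy is known. Applied to the subregions of $\sigma_h$, SELECT$(q,q/2,1/(3nM))$ returns one containing a solution with $J<b_{h+1}$, except with probability $1/(3nM)$. That subregion is $\sigma_{h+1}$. So effort $O(n\log n)$ suffices for every fixed $M$ and $q$.

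### 3.3 The Lower Bounds

Put $c=1+\Delta$. The functions below take values in $c\mathbf Z$, so distinct values differ by more than $\Delta$. We begin with the standard needle argument (see Droste, Jansen, and Wegener, 2006).

**Lemma 4** *Let $J_0$ be a fixed function. Let $H\subseteq\Theta$ and $J$ be random, with $J=J_0$ outside $H$ and the minimizer of $J$ in $H$. Suppose that $P[\theta\in H]\le p$ for every $\theta$. If an algorithm makes at most $N$ exact evaluations and finds the minimizer with probability at least $2/3$, then $N+1\ge2/(3p)$.*

*Proof:* Fix the random choices of the algorithm and run it on $J_0$, stopping it after at most $N$ evaluations. Its queries and its output, if any, are at most $N+1$ points that do not depend on $H$. If none lies in $H$, the run on $J$ is identical and fails. The success probability is thus at most $(N+1)p$. ∎

The next lemma hides a set behind a misleading sequence of level sets without spoiling the quality of the partition.

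**Lemma 5** *Let $\Theta=\Lambda_0\supseteq\dots\supseteq\Lambda_n$ and $J_0(\theta)=-c\max\{i:\theta\in\Lambda_i\}$. Let $\Theta=\sigma_0\supset\dots\supset\sigma_d$ be obtained by successive cuts, and let $H\subseteq\sigma_d$ satisfy $|H|\ge q|\sigma_d|$. Suppose each $\sigma_h$ with $1\le h<d$ contains some $\Lambda_i$ with $|\Lambda_i|\ge q|\sigma_h|$. Then there is a function $J$ that equals $J_0$ outside $H$, has its unique minimizer in $H$, and admits a strategy of quality $q$. If the given cuts fix variables, this strategy can be taken to be a fixing strategy.*

*Proof:* Continue the chain by cutting the range of a variable into single values and moving to a part in which $H$ has density at least $q$. Such a part exists by averaging. The chain ends at a singleton contained in $H$. Cut all other regions in the same manner to complete the strategy. Define $J=J_0$ outside $H$ and
$$J(\theta)=-c\,\big(n+1+\max\{h:\theta\in\sigma_h\}\big),\qquad\theta\in H.\tag{3}$$
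The last singleton is the unique minimizer.

For $h\ge d$ we have $H\cap\sigma_h\subseteq\Psi_h$. For $h<d$, take $\Lambda_i\subseteq\sigma_h$ as in the hypothesis. A solution outside $\sigma_h$ lies in neither $H$ nor $\Lambda_i$, so its value is at least $-c(i-1)$. Every solution in $\Lambda_i$ has value at most $-ci$. Hence $\Lambda_i\subseteq\Psi_h$. ∎

*Proof of the lower bounds in Theorem 1:*

**The bound of order $n^{k+1}$.** Let $\Lambda_i=\{\theta:\theta_1=\dots=\theta_i=1\}$. Choose a uniform set $K$ of $k+1$ variables, let $j=\max K$, and put
$$H=\{\theta:\ \theta_i=2\text{ for }i\in K,\ \ \theta_i=1\text{ for }i<j,\ i\notin K\}.$$
Form a chain by fixing the variables $i<j$ outside $K$ to 1, in increasing order, and then fixing $\theta_j=2$.

In the last region, $H$ has density $M^{-k}\ge q$. In an earlier region $\sigma_h$ with $h\ge1$, the last variable fixed has index $i\le h+k$. So $\Lambda_i\subseteq\sigma_h$ has density at least $M^{-k}$, and Lemma 5 applies.

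If $\theta\in H$, then $K$ consists of the first $k+1$ coordinates at which $\theta$ differs from 1. Lemma 4 therefore applies with $p=1/\binom n{k+1}$. This proves the last assertion of the theorem. Two evaluations simulate an error-free comparison, so
$$T_{fix}(n,q)\ge\frac13\binom n{k+1}-\frac12.\tag{4}$$

**The bound of order $n\log n$.** Choose $z\in\Theta$ and a permutation $\pi$ of the variables, uniformly and independently. Let
$$\sigma_h=\{\theta:\theta_{\pi(i)}=z_{\pi(i)}\text{ for }i\le h\},\qquad J(\theta)=-c\max\{h:\theta\in\sigma_h\}.$$
This is a LeadingOnes function, and its strategy has quality 1. We allow error-free comparisons that also report ties. By averaging, it suffices to consider a deterministic algorithm that makes exactly $T$ comparisons and succeeds on at least two thirds of the pairs $(z,\pi)$.

List the $2T$ solutions compared, then the output, and then all of $\Theta$ in a fixed order. Let $\tau_h$ be the first index in this list at which a member of $\sigma_h$ appears, and let $y^h$ be that member.

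All earlier entries lie outside $\sigma_h$, where $J$ is determined by the first $h$ literals $(\pi(i),z_{\pi(i)})$, $i\le h$. By induction along the list, $y^h$ is also determined by these literals. Given them and $\pi(h+1)$, the value $z_{\pi(h+1)}$ is uniform. Hence the events
$$A_h=\{y^h\notin\sigma_{h+1}\},\qquad h=0,\dots,n-1,$$
are independent, and each has probability $1-1/M\ge1/2$. At least $w=\lceil n/3\rceil$ of them occur, except with probability $e^{-n/18}$.

If $A_h$ occurs and $i=\pi(h+1)$, then $y^h_i\ne z_i$, while $y^g_i=z_i$ for all $g>h$. Thus
$$\pi^{-1}(i)=1+\max\{g:y_i^g\ne z_i\}.\tag{5}$$

Consider a pair $(z,\pi)$ on which the algorithm succeeds and at least $w$ of the events occur. It can be recovered from four items.

- The answers to the comparisons, which determine the list and $z$. There are at most $3^T$ possibilities.
- The indices $\tau_1\le\dots\le\tau_n\le2T+1$. There are at most $2^{2T+n}$ possibilities.
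- A set of $w$ variables for which (5) holds. There are at most $2^n$ possibilities.
- The relative order of the other variables. There are $(n-w)!$ possibilities.

Therefore
$$12^T4^n(n-w)!\ge\big(\tfrac23-e^{-n/18}\big)M^nn!.$$
Since $n!/(n-w)!\ge w!$, this gives $T=\Omega(n\log n)$. Together with (4), it completes the proof of Theorem 1. ∎

On binary LeadingOnes functions, exact values permit $O(n\log\log n)$ evaluations (Afshani et al., 2019). The last argument shows that no randomized algorithm can achieve this with comparisons.

### 3.4 Arbitrary Axis-Parallel Cuts

Ordered variables, such as buffer sizes, are usually partitioned by cutting their ranges. A cut that removes one value out of $M$ loses very little volume, so many more cuts can be misleading at the same time. The exponent is then governed by a Poisson tail.

**Theorem 2** *Let $q\in(0,1)$, $\lambda=\ln(1/q)$, and $\kappa=\max\{j\ge0:\lambda^j\ge j!\}$.*

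*(a) For fixed $M$ and $q$, $T_{box}(n,q)=O(n^{\kappa+14})$. Uniformly in $n$, $M$ and $q$, $T_{box}(n,q)\le(nM)^{O(1+\lambda)}$.*

*(b) There is an $M_0(q)$ such that $T_{box}(n,q)=\Omega(n^\kappa)$ for every fixed $M\ge M_0(q)$.*

By Stirling's formula, $\kappa=e\lambda-\frac12\ln\lambda+O(1)$ as $q\to0$.

*Proof of (a):* Put $j=\kappa+9$, $\mu=\lambda+\ln2$ and $t_i=\mu^i/i!$. We first check that
$$P[\text{Poisson}(\mu)\ge j]=\frac q2\sum_{i\ge j}t_i\le\frac q4.\tag{6}$$
If $\lambda<1$, then $j=9$ and $\mu<1.7$, and (6) is immediate. Let $\lambda\ge1$. The bounds $(i/e)^i\le i!\le((i+1)/2)^i$ give $\kappa\le e\lambda$ and $\lambda<(\kappa+2)/2$. Hence
$$t_{\kappa+1}<(\mu/\lambda)^{\kappa+1}\le2^{(\kappa+1)/\lambda}<16,\qquad\mu<(\kappa+4)/2 .$$
The ratio $t_i/t_{i-1}=\mu/i$ is at most 1 for $i\ge\kappa+2$ and at most $1/2$ for $i\ge\kappa+4$. Thus $t_j\le1/4$, and (6) follows.

**The algorithm.** The *hull* of a set is the smallest box containing it, as in the classical method for learning rectangles (Blumer et al., 1989). For a box $B$ and a set $K$ of variables, let $B^K$ be obtained by restoring the full range of each variable in $K$. Set
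$$N=\big\lceil4M^{j+1}q^{-1}\ln(6nM^{2n+1})\big\rceil .$$
Perform $n(M-1)$ rounds, each with three steps.

1. Sort all points sampled so far with precision 1 and error $1/(6nM)$.
2. Let $\mathcal B$ consist of $\Theta$ and the hulls of the nonempty initial segments of the sorted list. These boxes are nested, so at most $nM$ of them are distinct.
3. For each $B\in\mathcal B$ and each set $K$ of $\min(j,n)$ variables, draw $N$ uniform points from $B^K$.

Finally, sort once more in the same way and return the first point.

**Correctness.** We show by induction that, outside failure events of total probability at most $1/3$, the following holds after each round $h\le D$. The sampled points of $\Psi_h$ have a hull of size at least $(q/2)|\sigma_h|$.

At the start of round $h$, some $B\in\mathcal B$ satisfies $B\subseteq\sigma_{h-1}$ and $|B|\ge(q/2)|\sigma_{h-1}|$. For $h=1$ take $B=\Theta$. For $h>1$ take the hull of the initial segment that ends at the last point of $\Psi_{h-1}$. If the sort succeeds, this segment lies in $\sigma_{h-1}$, and the induction hypothesis gives the size bound.

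For $\theta$ uniform on $\sigma_h$, let $Y(\theta)$ count the coordinates that fall outside their ranges in $B$. Apart from the variable cut between $\sigma_{h-1}$ and $\sigma_h$, these events have the same probabilities $p_i$ as they do on $\sigma_{h-1}$. They are independent, and $\prod(1-p_i)\ge q/2$. A Bernoulli variable with mean $p$ is stochastically dominated by a Poisson variable with mean $-\ln(1-p)$. So $Y$ is dominated by $1+\text{Poisson}(\mu)$, and (6) gives $P[Y>j]\le q/4$.

Let $B'$ be empty, or be any box of size less than $(q/2)|\sigma_h|$. The set
$$U=\{\theta\in\Psi_h\setminus B':Y(\theta)\le j\}$$
has at least $(q/4)|\sigma_h|$ elements. It is covered by the boxes $B^K$, each of size at most $M^{j+1}|\sigma_h|$. Round $h$ therefore misses $U$ with probability at most $\exp(-Nq/(4M^{j+1}))$.

There are at most $M^{2n}$ choices of $B'$. Except with probability $1/(6nM)$, none of them contains all the sampled points of $\Psi_h$. This is the induction step. There are at most $nM$ sorts and $nM$ rounds, so the failure probabilities sum to at most $1/3$.

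After round $D$ the optimum has been sampled. Since $\Psi_D=\{\theta_{opt}\}$, the final sort places it first.

**Effort.** At most $(nM)^2n^jN$ points are sampled, and they are sorted at most $nM$ times. For fixed $M$ and $q$, Lemma 1 bounds the effort by $O(n^{j+4}\log^4n)=O(n^{\kappa+14})$. The uniform bound follows from $j\le e\lambda+9$ and $1/q\le(nM)^\lambda$. ∎

*Proof of (b):* We may assume that $\kappa\ge1$. Let $w$ be the largest integer with $(1-1/M)^w\ge q$. As $M\to\infty$, the Binomial$(w,1/M)$ law converges to the Poisson$(\lambda)$ law. Moreover,
$$P[\text{Poisson}(\lambda)\ge\kappa]>q\lambda^\kappa/\kappa!\ge q.$$
Hence $P[\text{Binomial}(w,1/M)\ge\kappa]\ge q$ for all large $M$.

Take $n>w$ and $\Lambda_i=\{\theta:\theta_1,\dots,\theta_i\ge2\}$. Choose a uniform set $K$ of $w$ variables. Form a chain by removing the value 1 from each variable outside $K$, in increasing order. After the cut on variable $i$, the region contains $\Lambda_i$ with density at least $(1-1/M)^w\ge q$.

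Let $H$ consist of the points of the last region that have at least $\kappa$ coordinates equal to 1. Its density there is at least $q$, so Lemma 5 applies. A given $\theta$ lies in $H$ only if it has at least $\kappa$ coordinates equal to 1 and $K$ contains all of them. This has probability at most $(w/n)^\kappa$, and Lemma 4 finishes the proof. ∎

When the quality decreases with $n$, knowing the partition saves a superpolynomial factor.

**Corollary 1** *Fix $M$ and $\gamma>0$, and let $q=n^{-\gamma}$. Both $T_{fix}(n,q)$ and $T_{box}(n,q)$ lie between $n^{\Omega(\log n)}$ and $n^{O(\log n)}$. If a strategy of quality $q$ is given, polynomial effort suffices.*

*Proof:* The first statement follows from (4) and Theorem 2(a). For the second, draw $\lceil q^{-1}\ln(6nM)\rceil$ points from each subregion of the current region. Sort them with precision 1 and error $1/(6nM)$, and move to the subregion containing the first point. Starting from $\sigma_h$, this move is correct if the sort succeeds and a point of $\Psi_{h+1}$ was drawn. Each of the at most $nM$ moves thus fails with probability at most $1/(3nM)$. ∎

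### 3.5 Overlap versus Success Probability

The convergence condition of Ólafsson and Shi (1999) asks that a good region be at least as likely to win a sampled comparison as to lose it. They use overlap as a means of verifying that condition. With a known partition and exact evaluations, a fixed advantage in these comparisons suffices for $O(n\log n)$ effort, by taking a majority vote at each level. With an unknown partition it does not.

**Theorem 3** *Let $M=2$, and let $n\ge24$ be even. There is a family of functions with unique minimizers and the following two properties.*

*(a) Each function has a fixing strategy such that, for every $h\ge1$,*
$$P[J(X)<J(Y)]-P[J(X)>J(Y)]\ge\tfrac12\tag{7}$$
*whenever $X$ is uniform on $\sigma_h$ and $Y$ is independent and uniform on another region of depth $h$.*

*(b) Finding the optimum with probability $2/3$ on every member requires at least $\frac23\,2^{n/8}-1$ exact evaluations.*

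By averaging, (7) also holds when $Y$ is uniform on $\Theta\setminus\sigma_h$.

*Proof:* Group the variables into $m=n/2$ consecutive pairs. Call a pair *satisfied* if at least one of its variables equals 1. Let $f(\theta)$ be the number of leading satisfied pairs, and let $J_0=-cf$.

In each pair choose one variable, uniformly and independently, as the *key*. The good regions first fix the keys to 1, in order, and then fix the other variables to 2. Let $H$ consist of the solutions whose keys all equal 1 and in which at least $m/4$ other variables equal 2. Define $J=J_0$ outside $H$, and define $J$ by (3) on $H$.

If $\theta\in H$, then $\theta$ has at least $m/4$ pairs containing exactly one 1, and in every such pair that variable is the key. For a given $\theta$ this has probability at most $2^{-m/4}$. Lemma 4 gives (b).

For (a), first let $h\le m$. The region of $Y$ fixes the key of some pair $g\le h$ to 2. So $Y\notin H$ and $J(Y)=-cf(Y)$, while $J(X)\le-cf(X)$. With probability $1/2$, pair $g$ of $Y$ is unsatisfied, and then $f(Y)<g\le f(X)$.

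Condition on the complementary event. The pairs remain independent, and each is at least as likely to be satisfied in $X$ as in $Y$. Thus $f(X)$ stochastically dominates the independent variable $f(Y)$, and $X$ is at least as likely to win as to lose. This proves (7) for $h\le m$.

If $h>m$, Hoeffding's inequality gives $P[X\notin H]\le e^{-m/8}\le1/4$. Whenever $X\in H$, it is better than every solution outside $\sigma_h$. So (7) holds in this case too. ∎

## 4 CONCLUSIONS

On a product space with a fixed number of values per variable, a partition of fixed quality need only exist for noisy ordinal search to find the optimum with polynomial effort. For partitions that fix one variable at a time, the order of the minimax effort is now known at every overlap. When $q>1/M$, ignorance of the partition still permits effort $O(n\log n)$. Each further division of $q$ by $M$ raises the exponent of $n$ by one. Overlap is therefore more than a device for setting sample sizes. It makes the optimum reachable without being given the partition, which an advantage in sampled comparisons does not.

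Several questions remain. The constants in Theorem 1 are not optimized, and our upper constant grows as $q$ decreases to a threshold $M^{-k-1}$. For arbitrary axis-parallel cuts, the exponent is determined only within an additive constant and for large $M$. Our proofs also use the product structure, so constrained feasible regions and permutation spaces require further ideas.
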